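# Optimal Coarse Correlated Equilibria in Mean Field Games: Finite Lotteries and Polylogarithmic Learning for Almost Every Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moderator who selects the best coarse correlated equilibrium of a continuous-time mean field game faces a linear program with infinitely many constraints, whose unknown is a lottery over flows of measures. We study this program for separable costs that are strongly convex in the control, with no monotonicity assumption. We prove that, after an arbitrarily small Brownian perturbation of the moderator's cost, it almost surely has a finitely supported solution. With high probability, a perturbation of size $\tau$ leaves $O(1/\tau)$ scenarios. We then construct a primal-dual algorithm which returns an exact equilibrium, optimal up to $\varepsilon$, after solving $(\log(1/\varepsilon))^{3+o(1)}$ mean field control problems. Neither result requires differentiability in the measure variable. An example shows that both fail without the perturbation.

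**AMS 2020:** 91A16, 91A26, 90C34, 60G15.

## 1. Introduction

Mean field games (MFGs) [16, 19] describe the strategic interaction of many small players, and their usual solution concept is Nash equilibrium. A moderator can enlarge the set of outcomes without using transfers. She announces a lottery over recommendations, and each player decides before the draw whether to commit to it. If committing is optimal, the lottery is a coarse correlated equilibrium (CCE) [21]. Mean-field CCEs were studied in discrete time in [22] and in continuous time in [4]. They can improve on the Nash equilibrium even when the latter is unique [3].

Campi, Cannerozzi and Tzouanas [5] asked how to select the CCE that is best for the moderator. They formulate the question as a linear program (LP) over probability measures on an infinite-dimensional set of flows, and prove that an optimum exists. They also give a primal-dual scheme with gap $O(N^{-1/2})$ after $N$ steps, each of which minimizes over all lotteries.

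This leaves two basic questions: what does the optimal lottery look like, and how fast can it be found? In games with finitely many payoff-relevant moments, Carathéodory's theorem produces finitely supported solutions [25]. That argument fails here even for a scalar interaction, because the incentive constraint involves the interaction term at every time. Indeed, Section 6 gives a game in which every CCE with $n$ scenarios misses the optimum by at least $n^{-16}/25$.

We show that such behavior is exceptional. Take any continuous objective, and add to it the interaction terms of the game, weighted by independent Brownian paths multiplied by $\tau>0$. The paths are drawn once and become part of the data, as in smoothed analysis [24]. Under the assumptions of Section 2 and the strict feasibility condition of [5], the following hold almost surely.

1. **The optimum is a finite lottery** (Theorem 4.1). With probability at least $1-p$, the number of scenarios is $O(1/(\tau p)+1/p^2)$. All the scenarios solve the same mean field control problem.
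2. **It can be learned in polylogarithmically many steps** (Theorem 5.1). For large $N$, solving $N$ mean field control problems gives an exact CCE whose cost is within $\exp(-N^{1/3}/\log^3N)$ of the optimum.

The proof has three ingredients. First, the nondegenerate noise makes the external regret smooth in the Hilbert norm given by the covariance of the perturbation. Second, the set of $\varepsilon$-optimal lotteries has Gaussian width $O(\sqrt\varepsilon)$ in this norm, simultaneously for all $\varepsilon$, like a finite-dimensional ball. Third, this width can replace the dimension in the volume argument for an ellipsoid-type method.

Fast rates for related optimization problems are known under nondegeneracy hypotheses. Flinth, de Gournay and Weiss [11] treat measures on a Euclidean domain, assuming a sparse solution and a nondegenerate dual certificate. Garber [13] treats polytopes under strict complementarity. Generic nondegeneracy in finite dimension is proved in [8], and the smoothed analyses of Frank–Wolfe methods in [23, 26] are also finite-dimensional. Here both the scenarios and the constraints are infinite-dimensional, and no property of the optimizer is assumed.

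Our width estimate is a continuous relative of the isolation estimates in [2, 12]. It starts from the Gaussian resampling argument of Ding, Eldan and Zhai [7, Lemma 2.3]. A link between Gaussian perturbations and dimensions of faces is familiar in statistics [20]. The reduction of optimal correlation to a welfare problem adjusted by deviations appears in [17].

### Structure of the paper

Section 2 lists the assumptions. Section 3 recalls the LP formulation and proves that the regret is smooth. Section 4 proves the width estimate and the finiteness theorem. Section 5 presents and analyzes the algorithm. Section 6 contains the counterexample, and Appendix A two Gaussian volume estimates.

## 2. Assumptions

Fix $T>0$, $\sigma>0$ and $d\ge1$. A player's state in $\mathbb R^d$ follows
$$dX_t=b(t,X_t,a_t)\,dt+\sigma\,dW_t,\qquad X_0\sim m_0^*,$$
with actions in $A$. She pays a running cost $f$ and a terminal cost $g$, which depend on the state distribution $\mu$ of the population. Let $\mathcal K$ be the closure in $\mathcal P_2(\mathbb R^d)$ of the set of laws of $X_t$, over all times and controls. We write $\|\cdot\|$ for supremum norms.

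**Assumptions 2.1.**

- **(S1)** $A$ is a compact convex subset of a Euclidean space, and $m_0^*$ has a finite moment of some order greater than 2.
- **(S2)** $b(t,x,a)=b_0(t,x)+b_1(t,x)a$, with $b_0,b_1$ bounded and continuous.
- **(S3)** For $\mu\in\mathcal K$,
$$f(t,x,\mu,a)=\ell(t,x,a)+f_1(t,\mu)+\sum_{j\ge1}h_j(x)\varphi_j(t,\mu),$$
$$g(x,\mu)=\ell_T(x)+g_1(\mu)+\sum_{j\ge1}h_j(x)\chi_j(\mu).$$
All these functions are continuous, and $\ell,\ell_T$ grow at most quadratically in $x$. For some $\gamma>0$, the map $a\mapsto\ell(t,x,a)-\frac\gamma2|a|^2$ is convex.
- **(S4)** The $h_j$ are $C^2$, with $\sup_j|h_j(0)|<\infty$ and $\sum_j(|\nabla h_j|^2+|\Delta_xh_j|^2)\le1$. Moreover,
$$\bar w:=\sqrt T\sum_j\big(T\|\varphi_j\|+\|\chi_j\|\big)<\infty.$$

These assumptions hold throughout. We add three comments.

- By (S1)–(S2), $\mathcal K$ is compact. The drift does not depend on $\mu$, as in the learning part of [5].
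- Conditions (S3)–(S4) cover couplings $\bar f(t,x,y)$, where $y$ is a finite vector of moments of $\mu$, continuous on $\mathcal K$. It suffices that $\bar f$ be smooth and that all $(t,y)$-derivatives of $\nabla_x\bar f$ and $\Delta_x\bar f$ be bounded for bounded $y$. To see this, extend $\bar f$ smoothly and periodically from the compact range of $(t,y)$, and expand it in a Fourier series.
- Both examples of [5], flocking and emission abatement, are covered with a single term: $h_1(x)=-x$ and $\varphi_1(t,\mu)=\int x\,d\mu$.

## 3. Linear Programming

Put $\mathcal L^a=b(t,x,a)\cdot\nabla+\frac{\sigma^2}2\Delta_x$. Following [5, 9], let $\mathcal R$ be the set of pairs consisting of a measurable flow of probability measures $m_t(dx,da)$ and a terminal law $\overline m$ such that
$$\int u(T,\cdot)\,d\overline m-\int u(0,\cdot)\,dm_0^*=\int_0^T\!\!\int(\partial_t+\mathcal L^a)u\,dm_t\,dt\qquad\text{for all }u\in C_b^{1,2}.$$
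We denote such a pair by $m$ and call it a *scenario*.

Let $\alpha^m(t,x)$ be the conditional mean of the action given $(t,x)$. By the superposition principle [10, Theorem 2.6], the state marginals of $m$ have a version $(m^x_t)$ equal to the marginals of the diffusion with drift $b(t,x,\alpha^m(t,x))$, and $m^x_T=\overline m$. This diffusion is unique in law by Girsanov's theorem. The usual moment and equicontinuity estimates show that $\mathcal R$ is compact, convex and metrizable for weak convergence, and that $m\mapsto m^x$ is continuous into $C([0,T];\mathcal K)$.

The cost of playing $\kappa\in\mathcal R$ against the scenario $m$ is the jointly continuous function
$$F[m](\kappa)=\int_0^T\!\!\int f(t,x,m_t^x,a)\,d\kappa_t\,dt+\int g(x,m^x_T)\,d\kappa_T^x.$$
A *lottery* is an element $\rho\in\mathcal P(\mathcal R)$. For any function $v$ on $\mathcal R$ we write $v(\rho)=\int v\,d\rho$.

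**Definition 3.1** ([5]). Let $r_\kappa(m)=F[m](m)-F[m](\kappa)$. The *external regret* is
$$\mathcal{ER}(\rho)=\max_{\kappa\in\mathcal R}r_\kappa(\rho),$$
and a maximizer is a *best deviation* against $\rho$. The set of *LP-CCEs* is $\mathcal E=\{\rho:\mathcal{ER}(\rho)\le0\}$.

The moderator minimizes $F^0(\rho)$ over $\mathcal E$. We allow any continuous $F^0:\mathcal R\to\mathbb R$. The main case is
$$F^0(m)=\int_0^T\!\!\int f^0(t,x,m^x_t,a)\,dm_t\,dt+\int g^0(x,m_T^x)\,dm_T^x.$$
If $f^0$ is convex in $a$, replacing actions by their conditional means increases neither $F^0$ nor the regret. Each scenario is then an ordinary Markov feedback. See [5, Section 5] for the passage to the probabilistic formulation.

Let $H=L^2([0,T];\ell^2)$, and define the continuous map $\Phi:\mathcal R\to H$ by
$$\Phi_j(m)(t)=\int_t^T\varphi_j(s,m_s^x)\,ds+\chi_j(m_T^x).$$
Note that $|\Phi(m)|\le\bar w$. Set
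$$L=\frac{\|b_1\|^2}\gamma\Big(1+\frac{\sqrt T}{\sigma}\Big(\|b\|+\frac{\sigma^2}2\Big)\Big)^2.$$

**Lemma 3.1.** *Every lottery $\rho_0$ has a unique best deviation $\kappa^*$. For every lottery $\rho$,*
$$r_{\kappa^*}(\rho)\le\mathcal{ER}(\rho)\le r_{\kappa^*}(\rho)+\frac L2|\Phi(\rho)-\Phi(\rho_0)|^2.\tag{3.1}$$

*Proof.* Let $\kappa^*$ minimize $\mathcal J(\kappa)=\int F[m](\kappa)\,\rho_0(dm)$. Fix $\kappa\in\mathcal R$, write $\alpha=\alpha^\kappa$ and $\alpha^*=\alpha^{\kappa^*}$, and put
$$I=\int_0^T\!\!\int|\alpha-\alpha^*|^2\,d\kappa^x_t\,dt.$$

**Step 1.** By Girsanov's theorem, $\kappa_t^x\,dt$ has a density $R$ with respect to $\kappa^{*,x}_t\,dt$. For $\theta\in(0,1)$, the mixture $(1-\theta)\kappa^*+\theta\kappa$ has mean action $(1-\pi)\alpha^*+\pi\alpha$, where $\pi=\theta R/(1-\theta+\theta R)$. Since $b$ is affine in $a$, replacing the action by this mean gives an element of $\mathcal R$ with the same state marginals. Jensen's inequality and strong convexity give
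$$\mathcal J(\kappa^*)\le(1-\theta)\mathcal J(\kappa^*)+\theta\mathcal J(\kappa)-\frac{\gamma\theta}2\int_0^T\!\!\int(1-\pi)|\alpha-\alpha^*|^2\,d\kappa_t^x\,dt.$$
Divide by $\theta$ and let $\theta\downarrow0$ to obtain
$$\mathcal J(\kappa)-\mathcal J(\kappa^*)\ge\frac\gamma2I.\tag{3.2}$$
If $\kappa$ is also a minimizer, then $I=0$, so the mean actions and the state marginals agree. Strict convexity forces both to use their mean actions. Hence $\kappa=\kappa^*$.

**Step 2.** Define $e(\kappa)\in H$ by $e_j(\kappa)(t)=\int\mathcal L^ah_j\,d\kappa_t$. Itô's formula gives $\int h_j\,d\kappa_t^x=\int h_j\,dm_0^*+\int_0^te_j(\kappa)\,ds$. By Fubini's theorem, $F[m](\kappa)$ is the sum of $\langle e(\kappa),\Phi(m)\rangle$, a function of $\kappa$ alone, and a function of $m$ alone. Therefore
$$r_\kappa(\rho)-r_{\kappa^*}(\rho)=\mathcal J(\kappa^*)-\mathcal J(\kappa)-\langle e(\kappa)-e(\kappa^*),\Phi(\rho)-\Phi(\rho_0)\rangle.\tag{3.3}$$

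**Step 3.** The relative entropy of the path law of $\kappa$ with respect to that of $\kappa^*$ is at most $\|b_1\|^2I/(2\sigma^2)$. By Pinsker's inequality, $|\kappa_t^x-\kappa_t^{*,x}|$ has total mass at most $\|b_1\|\sqrt I/\sigma$. We also have
$$e_j(\kappa)(t)-e_j(\kappa^*)(t)=\int b_1(\alpha-\alpha^*)\cdot\nabla h_j\,d\kappa^x_t+\int\mathcal L^{\alpha^*}h_j\,d(\kappa_t^x-\kappa_t^{*,x}).$$
Thus (S4) yields $|e(\kappa)-e(\kappa^*)|\le\sqrt{\gamma LI}$. By (3.2), the right side of (3.3) is at most
$$-\frac\gamma2I+\sqrt{\gamma LI}\,|\Phi(\rho)-\Phi(\rho_0)|\le\frac L2|\Phi(\rho)-\Phi(\rho_0)|^2.$$
Maximizing over $\kappa$ proves the upper bound in (3.1). The lower bound holds by definition. ∎

From now on we impose the strict feasibility condition of [5, Assumption 6.1].

**Assumption 3.1.** There are a lottery $\bar\rho$ and $\eta>0$ with $\mathcal{ER}(\bar\rho)\le-\eta$.

The next proposition shows that this excludes only games with a single CCE and a borderline case. It is an instance of the duality between strict CCEs and the Minty condition; compare [1]. Let $m^*$ be a Nash equilibrium, that is, the best deviation against $\delta_{m^*}$. One exists by the Kakutani–Fan–Glicksberg theorem.

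**Proposition 3.1.** *Assumption 3.1 holds if and only if $r_{m^*}(m)<0$ for some $m$, and $\bar\rho$ can then be chosen with two atoms. If instead $r_{m^*}(m)>0$ for every $m\ne m^*$, then $\mathcal E=\{\delta_{m^*}\}$.*

*Proof.* By (3.1), the regret of $(1-\theta)\delta_{m^*}+\theta\delta_m$ is at most $\theta r_{m^*}(m)+O(\theta^2)$. The remaining claims follow from $\mathcal{ER}(\rho)\ge r_{m^*}(\rho)$. ∎

## 4. Solution to the LP problem

Let $B^1,B^2,\dots$ be independent real Brownian motions, and set
$$\Xi(m)=\sum_j\Big(\int_0^TB^j_t\,\varphi_j(t,m_t^x)\,dt+B_T^j\,\chi_j(m^x_T)\Big).$$
By (S4), $\Xi$ is a centered Gaussian element of $C(\mathcal R)$ with $\mathbb E\|\Xi\|\le\bar w$. Integration by parts gives $\Xi(m)=\sum_j\int_0^T\Phi_j(m)\,dB^j$, so
$$\mathbb E[\Xi(\rho)\Xi(\rho')]=\langle\Phi(\rho),\Phi(\rho')\rangle.\tag{4.1}$$
Fix $\tau>0$. The perturbed objective and its value are
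$$c=F^0+\tau\Xi,\qquad V=\min_{\rho\in\mathcal E}c(\rho).$$
The perturbation adds continuous terms to the moderator's running and terminal costs. It does not change $\mathcal E$. In Sections 4 and 5, "optimal" refers to $c$.

**Theorem 4.1.** *There are an absolute constant $C$ and a random variable $K_0\ge1$ such that, for every $p\in(0,1)$,*
$$\mathbb P\Big(K_0\le1+\frac{CL}\eta\Big(\frac{\|F^0\|\,\bar w}{\tau p}+\frac{\bar w^2}{p^2}\Big)\Big)\ge1-p,\tag{4.2}$$
*and the following hold almost surely.*

1. *Some optimal LP-CCE has at most $K_0/2+4$ atoms.*
2. *There are $\lambda^*\ge0$ and $\kappa^*\in\mathcal R$ such that every optimal LP-CCE is supported on the minimizers of $c+\lambda^*r_{\kappa^*}$ over $\mathcal R$.*
3. *Suppose that, for each $t$, the functions $\varphi_j(t,\cdot)$ span a dense subspace of $C(\mathcal K)$. Then all the optimal LP-CCEs together use only finitely many state flows $m^x$.*

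The hypothesis of part 3 can always be arranged by adding terms with $h_j=0$. This enriches the perturbation and leaves the game unchanged.

**Remark 4.1.** The theorem also applies to social welfare in almost every game. Take $F^0(m)=F[m](m)$ and add the Brownian terms to $f_1$ and $g_1$. The set $\mathcal E$ is unchanged, and the social cost becomes $c$. In the emission abatement game, this amounts to adding a small Brownian path to the marginal benefit of abatement.

The proof proceeds as follows. Lemma 4.1 bounds the width of the set of nearly optimal equilibria. Proposition 4.1 extends the bound to lotteries with small positive regret. We then show that an optimal lottery with many independent scenarios would violate it.

Let $\Xi'$ be an independent copy of $\Xi$. The *Gaussian width* of a set $S$ of lotteries is
$$w(S)=\mathbb E'\sup_{\rho\in S}\Xi'(\rho),$$
where $\mathbb E'$ integrates over $\Xi'$ only. Put $\mathcal E_\varepsilon=\{\rho\in\mathcal E:c(\rho)\le V+\varepsilon\}$. Note that Assumption 3.1 forces $\bar w>0$.

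**Lemma 4.1.** *There is a random variable $Y\ge\max(\|\Xi\|,\bar w)$, with $\mathbb P(Y>a)\le4\bar w/a$ for all $a>0$, such that almost surely*
$$w(\mathcal E_\varepsilon)\le2\sqrt{\varepsilon Y/\tau}\qquad\text{for all }\varepsilon>0.$$

*Proof.* **Step 1.** Regard $V$ as a Lipschitz function of $\Xi$. Consider the Ornstein–Uhlenbeck semigroup and its difference quotients
$$P_tV(\Xi)=\mathbb E'\,V\big(e^{-t}\Xi+\sqrt{1-e^{-2t}}\,\Xi'\big),\qquad Z_t=\frac{V-P_tV}{\tau t}.$$
Restrict the minimum inside $P_tV$ to $\mathcal E_\varepsilon$, and use the symmetry of $\Xi'$. This gives
$$P_tV\le V+\varepsilon+\tau t\|\Xi\|-\tau\sqrt{1-e^{-2t}}\,w(\mathcal E_\varepsilon).$$
Hence, for $\varepsilon\ge0$ and $t>0$,
$$\tau\sqrt{1-e^{-2t}}\;w(\mathcal E_\varepsilon)\le\varepsilon+\tau t\,(\|\Xi\|+Z_t).\tag{4.3}$$

**Step 2.** Widths are nonnegative, so (4.3) with $\varepsilon=0$ gives $Z_t\ge-\|\Xi\|$. Since $P_t$ preserves the law of $\Xi$, we have $\mathbb EZ_t=0$. Thus $\mathbb EZ_t^+\le\bar w$.

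Hopf's maximal inequality [18] states that, for a Markov operator $P$ preserving a probability measure and an integrable $Z$,
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{i<k}P^iZ>a\Big)\le\frac{\mathbb EZ^+}a.$$
By telescoping, $Z_{kh}=\frac1k\sum_{i<k}P_h^iZ_h$. Let $h\downarrow0$ along powers of 2. The supremum $Z^*$ of $Z_t^+$ over dyadic $t>0$ then satisfies $\mathbb P(Z^*>a)\le\bar w/a$. Therefore $Y=\max(\|\Xi\|+Z^*,\bar w)$ has the stated tail.

**Step 3.** Inequality (4.3) holds with right side $\varepsilon+\tau tY$ for dyadic $t$, and hence for all $t>0$. Take $t=\varepsilon/(\tau Y)$. If $t\le1/2$, then $1-e^{-2t}\ge t$ and the claim follows. If $t>1/2$, then $w(\mathcal E_\varepsilon)\le Y\le\sqrt{2\varepsilon Y/\tau}$. ∎

Define
$$D=2\|c\|+\tau\bar w,\qquad\Lambda=\frac{2D}\eta,\qquad G=\sqrt{\Lambda L}\,\Phi,\qquad K_0=\max\Big(1,\frac{16\Lambda LY}\tau\Big).$$
Since $D\le2\|F^0\|+3\tau Y$, Lemma 4.1 implies (4.2). Introduce the convex penalized cost and its sublevel sets,
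$$\Psi(\rho)=c(\rho)+\Lambda\,\mathcal{ER}(\rho)^+,\qquad S_\varepsilon=\{\rho:\Psi(\rho)\le V+\varepsilon\}.$$
Every lottery $\rho$ can be corrected to
$$\rho^\sharp=(1-\theta)\rho+\theta\bar\rho,\qquad\theta=\frac{\mathcal{ER}(\rho)^+}{\mathcal{ER}(\rho)^++\eta}.$$
By convexity of the regret, $\rho^\sharp\in\mathcal E$.

**Proposition 4.1.** *Almost surely, $\min\Psi=V$, and $\rho\in S_\varepsilon$ implies $\rho^\sharp\in\mathcal E_\varepsilon$. Moreover, let $\rho'\in S\subset S_\varepsilon$. Suppose that the vectors $G(\rho)-G(\rho')$, $\rho\in S$, lie in a finite-dimensional subspace, and let $W$ be a standard Gaussian vector in that subspace. Then*
$$\mathbb E_W\sup_{\rho\in S}\langle W,G(\rho)-G(\rho')\rangle\le\sqrt{K_0\varepsilon}.\tag{4.4}$$

*Proof.* Write $e=\mathcal{ER}(\rho)^+$. Then
$$V\le c(\rho^\sharp)\le c(\rho)+De/\eta=\Psi(\rho)-De/\eta.$$
This proves the first two claims. For $\rho\in S_\varepsilon$ it also gives $\theta\le\min(1,\varepsilon/D)\le\sqrt{\varepsilon/D}$. Since $\rho-\rho^\sharp=\theta(\rho-\bar\rho)$ and $D\ge\tau\bar w$,
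$$w(S_\varepsilon)\le w(\mathcal E_\varepsilon)+2\bar w\sqrt{\varepsilon/D}\le4\sqrt{\varepsilon Y/\tau}.$$
By (4.1), the left side of (4.4) equals $\sqrt{\Lambda L}\,w(S)$. ∎

For the rest of Sections 4 and 5 we fix a realization of $\Xi$ with $Y<\infty$.

*Proof of Theorem 4.1.* An optimal $\rho^*$ exists by compactness. Let $\kappa^*$ be its best deviation, and put $r=r_{\kappa^*}$.

**Step 1.** Define $v=(1,c,r,G):\mathcal R\to\mathbb R^3\times H$ and
$$U=\Big\{\int\theta\,v\,d\rho^*:\ \theta:\mathcal R\to\mathbb R\text{ bounded and Borel}\Big\}.$$
Suppose that $U\cap(\{0\}\times H)$ contains $k$ orthonormal vectors $(0,e_i)=\int\theta_iv\,d\rho^*$. For small $t>0$ and $z\in\mathbb R^k$ with $|z|\le t$, the measure $\rho_z=(1+\sum_iz_i\theta_i)\rho^*$ is a lottery. It satisfies
$$c(\rho_z)=V,\qquad r(\rho_z)=r(\rho^*)\le0,\qquad G(\rho_z)-G(\rho^*)=\sum_iz_ie_i.$$
By (3.1), $\rho_z\in S_{t^2/2}$. Thus (4.4) gives $\mathbb E|W|\le\sqrt{K_0/2}$ for a standard Gaussian vector $W$ in $\mathbb R^k$. The Gaussian Poincaré inequality gives $(\mathbb E|W|)^2\ge k-1$. Hence $k\le K_0/2+1$, and
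$$\dim U\le K_0/2+4.$$

**Step 2.** Being finite-dimensional, $U$ is closed. Averaging $v$ over small balls shows that $v(m)\in U$ for every $m\in\operatorname{supp}\rho^*$. These vectors have first coordinate 1. By Carathéodory's theorem, some lottery $\rho$ with at most $\dim U$ atoms satisfies $v(\rho)=v(\rho^*)$. Then $c(\rho)=V$, and (3.1) gives $\mathcal{ER}(\rho)=r(\rho^*)\le0$. This proves part 1.

**Step 3.** For any lottery $\rho$, (3.1) gives
$$V\le\Psi\big((1-\theta)\rho^*+\theta\rho\big)\le(1-\theta)V+\theta\big(c(\rho)+\Lambda r(\rho)^+\big)+O(\theta^2).$$
So $c(\rho)+\Lambda r(\rho)^+\ge V$. By the minimax theorem, there is $\lambda^*\in[0,\Lambda]$ with $c+\lambda^*r\ge V$ on $\mathcal R$. The integral of $c+\lambda^*r$ against any optimal LP-CCE is at most $V$. This proves part 2.

**Step 4.** Choose $m^1,\dots,m^k$, with $k\le K_0/2+4$, such that the $v(m^i)$ span $v(\operatorname{supp}\rho^*)$. For $m$ in the support, write $G(m)=\sum_ia_iG(m^i)$. Differentiating in $t$ and using the density hypothesis gives
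$$\delta_{m_t^x}=\sum_ia_i\,\delta_{m_t^{i,x}}\qquad\text{for all }t.$$
The functions $(t,\mu)\mapsto\mathbf 1\{m_t^x=\mu\}$ therefore lie in a vector space of dimension at most $k$. Such a space contains at most $2^k$ functions with values in $\{0,1\}$. So $\rho^*$ uses at most $2^{K_0/2+4}$ state flows. The bound applies to the average of any finitely many optimal lotteries, which proves part 3. ∎

## 5. Learning Algorithm

The algorithm works in phases. Each phase starts from a lottery $\rho_0$ and computes its best deviation $\kappa$. With $r=r_\kappa$ and $G_0=G-G(\rho_0)$, it approximately minimizes
$$\Psi_0(\rho)=c(\rho)+\Lambda r(\rho)^++\tfrac12|G_0(\rho)|^2.$$
By (3.1),
$$\Psi(\rho)\le\Psi_0(\rho)\le\Psi(\rho)+\tfrac12|G_0(\rho)|^2.\tag{5.1}$$

### 5.1. Primal-dual scheme

Put $M=D+\Lambda(2\|F\|+4L\bar w^2)$. This number bounds the oscillation of $\Psi$, every $\Lambda\|r_\kappa\|$, and the squared diameter of $G(\mathcal P(\mathcal R))$. For $\varepsilon\in(0,M)$ and $K\ge1$, set
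$$J=\lceil\log_2(2^{15}K^2M/\varepsilon)\rceil,\qquad n=\lceil2^{48}K^6J^2\rceil,\qquad\beta=n^{-1/4}.$$
We write points of $\mathbb R\times H$ as $u=(u',u'')$.

**Algorithm 1.** Start with $\rho_0=\bar\rho$ and $\delta=M$. While $\delta>\varepsilon$, run the following phase.

1. Compute $r$ and $G_0$. Set $\Delta=\delta/(26K)$, $s=\sqrt\Delta/(2^9K)$, $u_1=0$ and $\Sigma_1=\mathrm{Id}$.
2. For $k=1,\dots,n$, perform two updates.

   **(Primal)** Put $\lambda_k=\Lambda\operatorname{proj}_{[0,1]}(u_k')$ and $q_k=su_k''$. Choose
   $$m_k\in\operatorname*{argmin}_{m\in\mathcal R}\ \big\{c(m)+\lambda_kr(m)+\langle q_k,G_0(m)\rangle\big\}.$$

   **(Dual)** Let $\hat r_k$ equal $\max(r(m_k),0)$ if $u_k'<0$, equal $\min(r(m_k),0)$ if $u'_k>1$, and equal $r(m_k)$ otherwise. Put
   $$g_k=\big(\Lambda\hat r_k,\ s(G_0(m_k)-q_k)\big),\qquad p_k=\frac{\Sigma_kg_k}{\langle g_k,\Sigma_kg_k\rangle^{1/2}},$$
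   with $p_k=0$ if $g_k=0$. Set
   $$u_{k+1}=u_k+\frac{\beta}{2(1+\beta^2)}\,p_k,\qquad\Sigma_{k+1}=\Sigma_k-\frac{\beta^2}{1+\beta^2}\,p_k\otimes p_k.\tag{5.2}$$
3. Let $\rho_1$ minimize $\Psi_0$ over $\Pi=\operatorname{conv}\{\rho_0,\delta_{m_1},\dots,\delta_{m_n}\}$. Replace $(\rho_0,\delta)$ by $(\rho_1,\delta-\Delta)$.

At the end, return $\rho_0^\sharp$.

When $F^0$ has integral form, the primal update is a mean field control problem with running and terminal costs. The best deviation solves an ordinary stochastic control problem. Step 3 is a finite convex quadratic program, and (5.2) needs only inner products between vectors already computed.

The dual update is a normalized online Newton step [14]. We analyze it through Gaussian weights, in the spirit of [15]. The truncation of $r(m_k)$ is a version of the constraint reduction in [6].

**Theorem 5.1.** *Suppose that $K\ge\max(K_0,\log J)$. Then Algorithm 1 returns a lottery $\rho$ with*
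$$\mathcal{ER}(\rho)\le0,\qquad c(\rho)\le V+\varepsilon.$$
*It uses at most $CK^7J^3$ primal updates and $CKJ$ best deviations, where $C$ is an absolute constant.*

*In particular, almost surely, for all sufficiently large $N$, the choice $K=\log N$ attains the accuracy*
$$\varepsilon=\exp\big(-N^{1/3}/\log^3N\big)$$
*after at most $N$ control problems.*

### 5.2. Convergence

*Proof of Theorem 5.1.* We show that $\Psi(\rho_0)\le V+\delta$ implies $\Psi(\rho_1)\le V+\delta-\Delta$. The first inequality holds initially by the choice of $M$.

**Step 1: the model allows progress.** Let $V_0$ be the minimum of $\Psi_0$ over all lotteries, and let $\rho^*$ be optimal. Applying (4.4) to $\{\rho_0,\rho^*\}\subset S_\delta$ gives $|G_0(\rho^*)|^2\le2\pi K\delta$. Evaluate (5.1) at $(1-\theta)\rho_0+\theta\rho^*$, with $\theta=1/(2\pi K)$. We get
$$V_0\le V+(1-\theta)\delta+\pi K\delta\theta^2\le V+\delta-2\Delta.$$
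It thus suffices to show that $\Psi_0(\rho_1)\le V_0+\Delta$. Suppose instead that
$$\Psi_0(\rho_1)>V_0+\Delta.\tag{5.3}$$

Let $H_n=\operatorname{span}\{G_0(m_k):k\le n\}$. By induction, all $u_k$ and $g_k$ lie in $\mathbb R\times H_n$, and each $\Sigma_k$ preserves this space. Consider the polyhedron
$$P=\{u\in\mathbb R\times H_n:\ \langle g_k,u-u_k\rangle\ge0\text{ for all }k\le n\}.$$
The dual update makes the Gaussian measure of $P$ small (Lemma A.2). We will show that (5.3) forces it to be larger than that.

**Step 2: points of $P$.** For $z\in H_n$, let $\rho^z$ minimize $\Psi_0+\langle z,G_0\rangle$ over $\Pi$, with $\rho^0=\rho_1$. Put
$$q^z=G_0(\rho^z),\qquad\omega^z=\Psi_0(\rho_1)-\Psi_0(\rho^z)+\langle z,q^0-q^z\rangle.$$
By convexity, $\rho^z$ also minimizes the linearized function $c+\Lambda r^++\langle q^z+z,G_0\rangle$ over $\Pi$. Comparing with $\rho_1$ gives
$$\omega^z\ge\tfrac12|q^z-q^0|^2.\tag{5.4}$$
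The minimax theorem provides $\lambda^z\in[0,\Lambda]$ such that, for all $\rho\in\Pi$,
$$c(\rho)+\lambda^zr(\rho)+\langle q^z+z,G_0(\rho)\rangle\ge\Psi_0(\rho^z)+\tfrac12|q^z|^2+\langle z,q^z\rangle.\tag{5.5}$$
On the other hand, $\Psi_0\ge c+\lambda_kr+\langle q_k,G_0\rangle-\frac12|q_k|^2$ on all lotteries. The primal update therefore satisfies
$$c(m_k)+\lambda_kr(m_k)+\langle q_k,G_0(m_k)\rangle\le V_0+\tfrac12|q_k|^2.\tag{5.6}$$

Define $u^z=(\lambda^z/\Lambda,(q^z+z)/s)$ and $d_k=|q^0-q_k|$. In each of the three cases defining $\hat r_k$, we have $\hat r_k(\lambda^z-\Lambda u_k')\ge r(m_k)(\lambda^z-\lambda_k)$. Subtract (5.6) from (5.5) at $\rho=\delta_{m_k}$, and then use (5.3) and (5.4):
$$\begin{aligned}\langle g_k,u^z-u_k\rangle&\ge\Psi_0(\rho^z)-V_0+\tfrac12|q^z-q_k|^2+\langle z,q^z-q_k\rangle\\&\ge\Delta-2\omega^z+\tfrac14d_k^2+\langle z,q^0-q_k\rangle.\end{aligned}\tag{5.7}$$
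Let
$$Q=\{u\in\mathbb R\times H_n:\ \langle g_k,u-u_k\rangle\ge\Delta/2+d_k^2/8\text{ for all }k\le n\}.$$
Taking $z=0$ shows that $u^0\in Q$. In particular, no $g_k$ vanishes. Also, (5.5) with $z=0$ and $\rho=\rho_0$ gives $|q^0|^2\le2\delta$, so
$$|u^0|^2\le1+2\delta/s^2\le2^{24}K^3.\tag{5.8}$$

**Step 3: Gaussian points are near $Q$.** Let $W=(W',W'')$ be standard Gaussian in $\mathbb R\times H_n$, and take $z=2sW''$. Put
$$S=\{\rho\in\Pi:\Psi_0(\rho)\le\Psi_0(\rho_1)+\delta\},\qquad Z=\max_{\rho\in S}\langle z,q^0-G_0(\rho)\rangle\ge0.$$
Since $\Psi_0(\rho_1)\le\Psi(\rho_0)$, we have $S\subset S_{2\delta}$. By (4.4),
$$\mathbb E_WZ\le2s\sqrt{2K\delta}\le\Delta/32.$$

If $Z<\delta$, then $\omega^z\le Z$. Indeed, $\omega^z$ is the maximum over $\Pi$ of the concave function
$$\rho\mapsto\Psi_0(\rho_1)-\Psi_0(\rho)+\langle z,q^0-G_0(\rho)\rangle.$$
This function vanishes at $\rho_1$, is at most $Z$ on $S$, and is negative where $\Psi_0=\Psi_0(\rho_1)+\delta$. By concavity, it is negative outside $S$.

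Consider the three events
$$Z\le\Delta/8,\qquad|W'|\le2,\qquad\langle W'',q^0-q_k\rangle\ge-90Kd_k\ \text{ for all }k.$$
They fail with probabilities at most $1/4$, $1/8$ and $ne^{-4050K^2}$. The last number is at most $1/8$ because $J\le e^K$. When all three hold, we have $\omega^z\le\Delta/8$ and
$$\langle z,q^0-q_k\rangle\ge-180Ksd_k\ge-d_k^2/8-\Delta/4.$$
Then (5.7) gives $u^z\in Q$. By (5.4), we also have $|u^0+2W-u^z|^2\le25+2\omega^z/s^2\le R^2$, where $R=2^9K$. We conclude that
$$\mathbb P_W\big(\operatorname{dist}(u^0+2W,Q)\le R\big)\ge\tfrac12.\tag{5.9}$$

**Step 4: comparison of volumes.** We have $|g_k|\le M+s(\sqrt M+d_k)$ and $Rs=\sqrt\Delta\le\sqrt M$. By the choice of $J$ and the inequality $\delta>\varepsilon$,
$$2^{-J}R\,|g_k|\le514\cdot2^{-J}KM+d_k^2/8\le\Delta/2+d_k^2/8.$$
So $P$ contains the $2^{-J}R$-neighborhood of $Q$. Lemma A.1, with (5.8), (5.9) and $J\ge15$, gives
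$$\mathbb P_W(W\in P)\ge\exp\big(-2^{24}K^3-2J(2^{18}K^2+2)\big)\ge\exp(-2^{21}K^3J).$$
Lemma A.2 gives
$$\mathbb P_W(W\in P)\le4e^{-3\sqrt n/16}\le4\exp(-3\cdot2^{20}K^3J).$$
These bounds are incompatible, so (5.3) is false.

**Step 5: conclusion.** Each phase multiplies $\delta$ by $1-1/(26K)$. There are thus at most $26KJ$ phases, each with $n$ primal updates. The final $\rho_0$ belongs to $S_\varepsilon$, so $\rho_0^\sharp\in\mathcal E_\varepsilon$ by Proposition 4.1.

For the last assertion, $J=O(N^{1/3}/\log^3N)$. Hence $K=\log N$ eventually exceeds both $K_0$ and $\log J$, and $K^7J^3=O(N/\log^2N)$. ∎

**Remark 5.1.** Theorem 5.1 counts control problems, and these are in general nonconvex. It does not bound the cost of solving each of them, and its constants are not intended for numerical use. The $O(N^{-1/2})$ bound of [5] holds for every objective and allows nonseparable costs. We do not treat nonseparable costs or drifts that depend on the population.

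## 6. Example: the perturbation cannot be removed

Take $d=1$, $\sigma=1$, $T=2\pi$, $A=[-1,1]$ and $b=a$. Let $m_0^*$ be uniform on $[-\pi,\pi]$. Writing $y(\mu)$ for the mean of $\mu$, set
$$f=\frac{a^2}{200},\qquad g(x,\mu)=-\sum_{j\ge1}j^{-6}\cos\big(j(x-y(\mu))\big).$$
Assumptions 2.1 hold, with the $h_j$ proportional to $j^{-3}\cos jx$ and $j^{-3}\sin jx$. We take $F^0(m)=-F[m](m)$, so that the LP identifies the least efficient CCE.

**Proposition 6.1.** *Assumption 3.1 holds and $\min_{\mathcal E}F^0=0$. Every LP-CCE $\rho$ with at most $n$ atoms satisfies $F^0(\rho)\ge n^{-16}/25$.*

Thus no optimal lottery is finite. Any method that returns a mixture of $O(N)$ scenarios has error at least of order $N^{-16}$.

*Proof.* **Step 1.** Let $Z$ start from $m_0^*$, with unit noise and drift $-\varsigma\sin(jZ-\theta)$, where $0\le\varsigma\le1/2$. The coefficients $z_k(t)=\mathbb Ee^{ikZ_t}$ satisfy
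$$\dot z_k=-\frac{k^2}2z_k+\frac{\varsigma k}2\big(e^{i\theta}z_{k-j}-e^{-i\theta}z_{k+j}\big),$$
with $z_0=1$ and $z_k(0)=0$ for $k\ne0$. Hence $|z_k|\le2\varsigma$ for $k\neq0$. Substituting this back gives, for $k\ge1$,
$$\Big|z_k(T)-\mathbf 1_{\{k=j\}}\frac\varsigma je^{i\theta}\big(1-e^{-\pi j^2}\big)\Big|\le4\varsigma^2.\tag{6.1}$$

**Step 2.** Take $j=1$ and $\theta=0$. For $y\in[-\pi,\pi]$, consider the scenario $X_t=yt/T+Z_t$. It is admissible, and its terminal mean is $y$ by symmetry of $Z$. Draw $y$ uniformly. The averaged terminal cost then vanishes identically, so the best deviation costs 0.

For $\varsigma=1/10$, (6.1) shows that committing costs at most $\pi/100-0.9\varsigma+5\varsigma^2<0$. This proves Assumption 3.1. For $\varsigma=0$, committing has positive cost. A suitable mixture of the two lotteries is therefore an LP-CCE with $F^0=0$.

Against any lottery, the control $a=0$ costs 0, because the state stays uniform modulo $2\pi$. Hence $F^0\ge0$ on $\mathcal E$.

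**Step 3.** Let $\rho\in\mathcal E$ have at most $n$ atoms, and put $\nu_k=\int e^{-iky(m_T^x)}\rho(dm)$. The matrix $(\nu_{k-l})_{0\le k,l\le n}$ has unit diagonal and rank at most $n$. It cannot be strictly diagonally dominant, so $|\nu_j|\ge1/n$ for some $1\le j\le n$.

Let a player deviate to the process $Z$ with this $j$, choosing $\theta$ so that $\nu_je^{i\theta}=|\nu_j|$. Her expected terminal cost is $-\sum_kk^{-6}\operatorname{Re}(\nu_kz_k(T))$. By (6.1), her total cost is at most $-0.9n^{-8}\varsigma+5\varsigma^2$. For $\varsigma=n^{-8}/10$, this equals $-n^{-16}/25$. Since $\rho$ is an LP-CCE, the cost of committing, which is $-F^0(\rho)$, is no larger. ∎

## Appendix A. Learning Part: Technical Results

In this appendix, $W$ is a standard Gaussian vector in a Euclidean space of arbitrary finite dimension.

**Lemma A.1.** *Let $Q$ be closed and convex, and let $u^0\in Q$. Suppose that $\mathbb P(\operatorname{dist}(u^0+2W,Q)\le R)\ge1/2$. Then, for every integer $J\ge1$,*
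$$\mathbb P\big(\operatorname{dist}(W,Q)\le2^{-J}R\big)\ge\exp\big(-|u^0|^2-2J(R^2+2)\big).$$

*Proof.* For a Borel set $E$ and a vector $e$, a change of density and the Cauchy–Schwarz inequality give
$$\mathbb P(W+e\in E)\ge\mathbb P(W\in E)^2\exp(-|e|^2).\tag{A.1}$$
Put $Q_0=Q-u^0$, and let $W_1,\dots,W_J$ be independent copies of $W$. Starting from $e_0=0$, write
$$2(W_j+e_{j-1})=x_j+e_j,$$
where $x_j$ is the projection of the left side onto $Q_0$. Given the past, and provided that $|e_{j-1}|\le R$, (A.1) shows that $|e_j|\le R$ with probability at least $\frac14\exp(-R^2)$. So all the $|e_j|$ are at most $R$ with probability at least $\exp(-J(R^2+2))$.

By telescoping,
$$\sum_{j=1}^J2^{1-j}W_j=\sum_{j=1}^J2^{-j}x_j+2^{-J}e_J.$$
Since $Q_0$ is convex and contains 0, on the above event this vector lies in $E=\{x:\operatorname{dist}(x,Q_0)\le2^{-J}R\}$. The left side has the law of $aW$ for some $a\ge1$. The set $E$ is also convex and contains 0, so $\mathbb P(W\in E)\ge\exp(-J(R^2+2))$. Applying (A.1) with $e=-u^0$ finishes the proof. ∎

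**Lemma A.2.** *Let $g_1,\dots,g_n$ be nonzero vectors. Define $(u_k,\Sigma_k)$ by (5.2), with $u_1=0$, $\Sigma_1=\mathrm{Id}$ and $\beta=n^{-1/4}$. Then*
$$\mathbb P\big(\langle g_k,W-u_k\rangle\ge0\text{ for all }k\le n\big)\le4e^{-3\sqrt n/16}.$$

*Proof.* Put $\nu=\beta^2/(1+\beta^2)$ and
$$t_k(u)=\frac{\beta\langle g_k,u-u_k\rangle}{\langle g_k,\Sigma_kg_k\rangle^{1/2}},\qquad N_k(u)=\langle u-u_k,\Sigma_k^{-1}(u-u_k)\rangle.$$
The Sherman–Morrison formula gives
$$N_{k+1}=N_k+t_k^2-t_k+\nu/4,\qquad\det\Sigma_{k+1}=(1-\nu)\det\Sigma_k.$$
Let $E_k=\{u:0\le t_i(u)\le1\text{ for all }i<k\}$. On $E_k$ we have $N_k\le N_1+(k-1)\nu/4$. There, the ratio of the density of $W$ to that of $\mathcal N(u_k,\Sigma_k)$ is at most
$$e^{(k-1)\nu/8}(1-\nu)^{(k-1)/2}\le e^{-3(k-1)\nu/8}.$$

Since $\nu\ge1/(2\sqrt n)$, this gives $\mathbb P(W\in E_{n+1})\le e^{-3\sqrt n/16}$. Under $\mathcal N(u_k,\Sigma_k)$, the variable $t_k$ has law $\mathcal N(0,\beta^2)$. Hence
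$$\mathbb P\big(W\in E_k,\ t_k(W)>1\big)\le\tfrac12e^{-\sqrt n/2}.$$
These $n+1$ events cover the event in the statement. The result follows from $\frac n2e^{-5\sqrt n/16}\le3$. ∎
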